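# The Sharp Horizon for Stable Eigensystem Realization using Exact or Randomized SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Eigensystem Realization Algorithm (ERA) builds a reduced model from a Hankel matrix with $s$ block rows, and its randomized versions have cost nearly linear in the horizon $s$. However, their stability guarantees do not say how large $s$ must be. This paper determines the worst-case horizon for noise-free data from systems of order at most $n\ge2$ with poles of modulus at most $a$, where $a<1$ is bounded away from zero. With $\tau=(1+a)/(1-a)$, the horizon is
$$n\tau+\big(\tfrac14+o(1)\big)\big[(\tau^3-\tau)\,n\log^2 n\big]^{1/3}$$
for fixed $a$ and large $n$, and $(\frac14+o(1))\tau\log\tau$ for fixed $n$ and $a\to1$. A single formula covers all intermediate regimes. Above this horizon, every subspace of the range of the Hankel matrix gives a stable model, however poorly it approximates the singular vectors. At every horizon below a narrow transition window, we construct a system with one input and one output whose first-order ERA model is unstable even with the exact SVD.

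## 1. Introduction

A discrete-time linear time-invariant system of order $n$, with $m$ inputs and $\ell$ outputs, has the form
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k. \tag{1.1}$$
It is stable if the spectral radius $\rho(A)$ is less than one. ERA [5] arranges the Markov parameters $h_k=CA^{k-1}B$, $1\le k\le 2s-1$, in a block Hankel matrix $\mathcal H_s$. It then obtains a state matrix $A_r$ of order $r\le n$ from the leading $r$ left singular vectors.

Minster, Saibaba, Kar and Chakrabortty [8] use randomized SVD and the Hankel structure to lower the cost of ERA to $\mathcal O(r\ell ms\log s+r^2s(\ell+m))$. The order $n$ does not appear in this bound. Their stability guarantee [8, Section 4.4] has two requirements. First, $s$ must be large enough that the exact $A_r$ is stable, and only the existence of such an $s$ is asserted. Second, the largest canonical angle between the exact and computed singular subspaces must be at most of order $(1-\rho(A_r))/\kappa_2(W)$, where $W$ is the eigenvector matrix of $A_r$. We ask how far these requirements can be weakened.

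**Contributions and Content.** We consider exact data from systems of order at most $n$ with $\rho(A)\le a$. In Section 3 we give an explicit horizon beyond which the second requirement can be dropped entirely. In Section 4 we show that this horizon is asymptotically optimal, uniformly for $n\ge2$ and $a$ bounded away from zero, including its second-order term. Its order is
$$\frac{n+\log\frac1{1-a}}{1-a}.$$
Thus a horizon that guarantees stability over this class grows with the full order $n$, even when $r=1$. Moreover, no fixed number of time constants $1/(1-a)$ is enough, even when $n=2$. Section 5 shows that the leading term for large $n$ persists when the singular values are well separated. It also gives a decay condition on the Markov parameters that ensures stability of the exact ERA and is optimal up to logarithmic factors.

**Comparison to related work.** The stability results of Kung [5] and of Kramer and Gorodetsky [3, Theorem 3] assume that the Markov parameters have decayed by time $s$. Recent work on randomized ERA uses the same qualitative assumption [9], and Wang and Anderson [15] study the effect of noise at the true order. The related time-limited balanced truncation is known to lose stability in general [6]. Pontes Duff and Kürschner [11, Proposition 3.1] give a sufficient condition for that method in terms of the balanced realization. Maciejowski [7] enforces stability by padding the shift equation with zeros; our lower bounds concern the unmodified equation used in [8]. We know of no earlier matching bounds on the horizon.

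Several of our tools are classical. Laguerre models are standard in identification [14], the state matrix of our main examples is the extremal contraction of Pták [12], and Lemma 3.1 is an inequality of Bernstein–Walsh type. For fixed $a$, the transition point $n\tau$ and the scale $n^{1/3}$ are known from the Fourier coefficients of powers of a Blaschke factor [1, 13]. We need a bound that is uniform as $a\to1$, and prove it directly. Pernebo and Silverman [10] identified repeated singular values as an obstruction to stability in continuous-time balanced truncation. Our construction tunes a finite Hankel matrix to such a coincidence and uses an exact identity that holds there.

## 2. Background

We review ERA (Section 2.1), its approximate versions (Section 2.2), and the sequences from which our examples are built (Section 2.3). Norms are Euclidean or spectral unless indicated, and data and arithmetic are exact.

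### 2.1. Eigensystem Realization Algorithm

For $0<a<1$, let $\mathcal S(n,a)$ be the class of real systems (1.1) of order at most $n$ with $\rho(A)\le a$, and with any numbers of inputs and outputs. For $s\ge2$, let $\mathcal H_s=(h_{i+j+1})_{0\le i,j<s}$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$.

Suppose $U\in\mathbb R^{s\ell\times r}$ has orthonormal columns. Let $\Upsilon_f$ and $\Upsilon_l$ be its first and last $s-1$ block rows, and set
$$A(U)=\Upsilon_f^\dagger\Upsilon_l .$$
For $r\le\operatorname{rank}\mathcal H_s$, ERA returns $A_r=A(U_r)$, where $U_r$ holds the leading $r$ left singular vectors.

The inputs in (1.1) play no further role, and we reuse the letter $u$. For a complex block vector $u=(u_0,\dots,u_{s-1})$, let $u_f$ and $u_l$ be its first and last $s-1$ blocks. Expanding the square shows that, for $|\zeta|=1$,
$$2\|u_f\|^2-2\operatorname{Re}(\bar\zeta\,u_f^*u_l)=\|u_0\|^2+\|u_l-\zeta u_f\|^2-\|u_{s-1}\|^2. \tag{2.1}$$
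In particular, when $r=\ell=1$,
$$2\,(A(u)-1)\|u_f\|^2=u_{s-1}^2-u_0^2-\|u_l-u_f\|^2. \tag{2.2}$$

### 2.2. Randomized SVD

We call $U$ *admissible* if its range is contained in the range of $\mathcal H_s$.

The algorithm RandSVD-H of [8] draws a Gaussian matrix $\Omega$ with at least $r$ columns and computes a thin QR factorization $Y=QR$ of $Y=(\mathcal H_s\mathcal H_s^\top)^q\mathcal H_s\Omega$. It returns $A(\widehat U_r)$, where $\widehat U_r$ holds the leading left singular vectors of $QQ^\top\mathcal H_s$. If $\Omega$ has at most $\operatorname{rank}\mathcal H_s$ columns, then almost surely $Y$ has full column rank and $Q$ is admissible. Otherwise, almost surely $QQ^\top\mathcal H_s=\mathcal H_s$. Hence $\widehat U_r$ is almost surely admissible, for every $q$ and every amount of oversampling.

The basis in CUR-ERA [3] is also admissible, since its range is spanned by columns of $\mathcal H_s$. TERA [4] and RandTERA [8] apply ERA and RandSVD-H to a system with projected inputs and outputs. That system has the same matrix $A$, so it again belongs to $\mathcal S(n,a)$.

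### 2.3. Laguerre sequences and Hankel matrices

We identify a sequence $f=(f_k)_{k\ge0}$ with the function $f(z)=\sum f_kz^k$. Let $e_0,e_1,\dots$ be the coordinate sequences, and let $N$ be the backward shift, $(Nf)_k=f_{k+1}$. The Laguerre sequences with parameter $a$ are
$$\phi_j(z)=\frac{\sqrt{1-a^2}}{1-az}\,b(z)^j=\sum_{k\ge0}\phi_{j,k}z^k,\qquad b(z)=\frac{z-a}{1-az}.$$
They form an orthonormal basis of the square-summable sequences. Let $\Phi$ be the orthogonal operator with columns $\phi_0,\phi_1,\dots$.

Since $z=(b+a)/(1+ab)$ and $b(0)=-a$, we have
$$N\Phi=\Phi(N+aI)(I+aN)^{-1},\qquad e_0^\top\Phi=\sqrt{1-a^2}\,e_0^\top(I+aN)^{-1}. \tag{2.3}$$
In particular,
$$N\phi_0=a\phi_0,\qquad N\phi_1=a\phi_1+(1-a^2)\phi_0. \tag{2.4}$$
Logarithmic differentiation gives $(1-a^2)z\phi_j'=[\,j(1+a/b)+a(j+1)(b+a)\,]\phi_j$. With $\phi_{-1}=0$, this reads
$$(1-a^2)k\,\phi_{j,k}=j(\phi_{j,k}+a\phi_{j-1,k})+a(j+1)(\phi_{j+1,k}+a\phi_{j,k}). \tag{2.5}$$

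**Hankel matrices.** Write $\mathsf H(c)=(c_{i+j})_{i,j\ge0}$, so that $\|\mathsf H(c)\|\le\|c\|_1$. An infinite matrix $X$ is Hankel exactly when $NX=XN^\top$. Hence $\Phi\,\mathsf H(c)\Phi^\top$ is Hankel by (2.3).

The matrix $(N+aI)(I+aN)^{-1}$ is upper triangular with diagonal entries $a$. If $c_j=0$ for $j\ge n$, its leading $n\times n$ block is therefore the state matrix of a system with Hankel matrix $\Phi\,\mathsf H(c)\Phi^\top$. This is a single-input, single-output (SISO) system in $\mathcal S(n,a)$.

**A delayed pulse.** For $1\le d\le n$, let $c_j=1/d$ for $n-d\le j<n$, and $c_j=0$ otherwise. Define
$$\mathcal F=\Phi(I+aN)\,\mathsf H(c)\,\Phi^\top. \tag{2.6}$$
Since $(I+aN)\mathsf H(c)=\mathsf H(c+aNc)$, this is the Hankel matrix of such a system. By (2.3),
$$(N-I)\mathcal F=(1-a)\Phi\,\mathsf H(Nc-c)\Phi^\top,\qquad e_0^\top\mathcal F=\sqrt{1-a^2}\,(\Phi c)^\top .$$
Consequently,
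$$\|\mathcal F\|\le2,\qquad \|(N-I)\mathcal F\|\le\frac{2(1-a)}d,\qquad \|e_0^\top\mathcal F\|^2=\frac{1-a^2}{d}. \tag{2.7}$$

## 3. Stability Analysis

In this section we state the main result, prove its sufficiency part, and derive the asymptotic horizon.

### 3.1. Background and notation

Throughout,
$$\tau=\frac{1+a}{1-a},\qquad L=\log(\tau n^{1/3}).$$
In statements that assume $a\ge a_0>0$, the constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $\mathcal O$ depend only on $a_0$.

**The rate function.** For $y>0$ and $k\ge0$, define
$$J_y(k)=2\max_{1\le R<1/a}\big[k\log R-y\log b(R)\big]
=4\max_{0\le x<1}\big[k\operatorname{artanh}(x/\tau)-y\operatorname{artanh}x\big]. \tag{3.1}$$
The two forms are related by $R=(\tau+x)/(\tau-x)$. Put
$$g(t)=1+a^2+a(t+1/t)=(1+a)^2+a(t-1)^2/t .$$
Then $Rb'(R)/b(R)=g(b(R))/(1-a^2)$, which increases from $\tau$ to infinity. Thus $J_y(k)=0$ for $k\le y\tau$. As a function of $k$, $J_y$ is nondecreasing with Lipschitz constant $2\log(1/a)$. This constant is $\mathcal O(1/\tau)$ for $a\ge a_0$.

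For fixed $k$ and $0<y\le k/\tau$, the maximizer satisfies $b(R)=t(y)$, where $t(y)\ge1$ is the decreasing function defined by
$$y\,g(t(y))=(1-a^2)k. \tag{3.2}$$
Differentiating the maximum in $y$, and taking its limit as $y\to0$, gives
$$J_y(k)=2k\log(1/a)-2\int_0^y\log t(y')\,dy'. \tag{3.3}$$

**Tails of responses.** The rate function bounds the energy that a response can retain after time $k$.

**Lemma 3.1.** *Let $f(z)=P(z)/\prod_{i=1}^n(1-\lambda_iz)$, where $P$ is a vector polynomial of degree at most $n$ and $|\lambda_i|\le a$. Then, for $1\le R<1/a$,*
$$\sum_{j\ge0}R^{2j}\|f_j\|^2\le b(R)^{2n}\|f\|^2 .$$
*In particular, $\sum_{j\ge k}\|f_j\|^2\le e^{-J_n(k)}\|f\|^2$.*

*Proof.* The product $\Theta(z)=\prod_i(z-\bar\lambda_i)/(1-\lambda_iz)$ has modulus one on the unit circle. For $|z|\ge1$, the quotient $f/\Theta$ is a power series in $1/z$. Its mean square on $|z|=R$ is therefore at most $\|f\|^2$. On that circle,
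$$\Big|\frac{z-\bar\lambda_i}{1-\lambda_iz}\Big|^2=1+\frac{(1-|\lambda_i|^2)(R^2-1)}{|1-\lambda_iz|^2}\le\Big(\frac{R-|\lambda_i|}{1-|\lambda_i|R}\Big)^2\le b(R)^2 .$$
Parseval's identity gives the first claim, and optimizing over $R$ gives the second. ∎

### 3.2. Main result

**Theorem 3.2.**

*(i) Let $n\ge1$, $0<a<1$, and $J_n(s)\ge L+1$. For every system in $\mathcal S(n,a)$ and every admissible $U$, the matrix $\Upsilon_f$ has full column rank and*
$$\rho(A(U))\le1-\frac1{6s^2}.$$

*(ii) For each $a_0\in(0,1)$ there is an $L_0$ with the following property. Let $n\ge2$, $a_0\le a<1$, and $L\ge L_0$. For every integer $s\ge2$ with*
$$J_n(s)\le L-13\log L,$$
*there is a SISO system in $\mathcal S(n,a)$ for which $\sigma_1>\sigma_2$ and the exact first-order ERA model has $A_1>1$.*

Part (i) applies to all the algorithms in Section 2.2. It requires no diagonalizability, singular value gap, or bound on the canonical angles. Subspace iterations may be needed for accuracy, but at these horizons they are never needed for stability.

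In part (ii), the singular vector is exact and $\kappa_2(W)=1$, so no refinement of the angle condition in [8] can shorten the horizon. RandSVD-H also fails on these examples. Indeed, if the first column $y$ of $Y$ is close in direction to $\pm U_1$, then $\|\widehat U_1^\top\mathcal H_s\|\ge\|y^\top\mathcal H_s\|/\|y\|$ is close to $\sigma_1$. Hence $\widehat U_1$ is close to $\pm U_1$, and $A(\widehat U_1)>1$. This has positive probability for every $q$, and probability tending to one as $q\to\infty$.

*Proof of Theorem 3.2(i).* The proof has three steps.

**1. Locating the maximizer.** Let $x>0$, and the corresponding $R$, attain $J_n(s)$ in (3.1). Then $s\tau/(\tau^2-x^2)=n/(1-x^2)$. On $[0,x]$, the derivative of the second bracket in (3.1) is therefore at most $n/(1-x^2)-n$. Hence
$$1\le J_n(s)\le \frac{4nx^3}{1-x^2},$$
which forces $x>\frac12n^{-1/3}$. It follows that
$$1+\frac1{1-R^{-2}}=\frac32+\frac{\tau}{4x}+\frac{x}{4\tau}\le\frac94e^L. \tag{3.4}$$

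**2. Bounding the last block.** Let $u$ lie in the complex range of $U$, and let $|\zeta|=1$. By admissibility, $u_k=CA^k\xi$ for some vector $\xi$. This formula extends $u$ to all $k\ge0$. Put
$$w(z)=(1-\zeta z)u(z),\qquad E=\sum_{k<s}\|w_k\|^2=\|u_0\|^2+\|u_l-\zeta u_f\|^2 .$$
Lemma 3.1 applies to $w$. Since $u_k\to0$, we have $\|u_{s-1}\|\le\sum_{k\ge s}\|w_k\|$. The Cauchy–Schwarz inequality and (3.4) now give
$$\|u_{s-1}\|^2+\sum_{k\ge s}\|w_k\|^2\le\Big(\frac1{1-R^{-2}}+1\Big)e^{-J_n(s)}\|w\|^2\le\frac9{4e}\|w\|^2\le\frac56\|w\|^2 .$$
Therefore
$$\|u_{s-1}\|^2\le\tfrac56E. \tag{3.5}$$

**3. Finishing the proof.** If $u_f=0$, then $E=\|u_{s-1}\|^2$, and (3.5) gives $u_{s-1}=0$. So $\Upsilon_f$ has full column rank.

Now let $A(U)v=\lambda v$ with $v\ne0$. Write $\lambda=|\lambda|\zeta$ and take $u=Uv$. The normal equations give $u_f^*u_l=\lambda\|u_f\|^2$. Also $\|u_k\|^2\le(k+1)E$ for $k<s$, so $\|u_f\|^2\le s^2E/2$. By (2.1) and (3.5),
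$$2(1-|\lambda|)\|u_f\|^2=E-\|u_{s-1}\|^2\ge\frac E6\ge\frac{\|u_f\|^2}{3s^2}.\qquad∎$$

### 3.3. The sharp horizon

Let $s_*(n,a)$ be the least horizon such that $A(U)$ is stable for all $s\ge s_*(n,a)$, all systems in $\mathcal S(n,a)$, and all admissible $U$. Define
$$S(\Lambda)=\inf_{0<x<1}\frac{n\operatorname{artanh}x+\Lambda/4}{\operatorname{artanh}(x/\tau)} .$$

**Corollary 3.3.** *Uniformly for $n\ge2$ and $a_0\le a<1$, as $L\to\infty$,*
$$s_*(n,a)-n\tau=\Big(1+\mathcal O\Big(\frac{\log L}{L}\Big)\Big)\big(S(L)-n\tau\big).$$
*In particular, the formulas in Table 1 hold. They are unchanged if $s_*$ is defined using only the exact SVD, SISO systems, and $r=1$.*

| Regime | Horizon $s_*(n,a)$ |
|---|---|
| $\log\tau=o(n)$ | $n\tau+(\frac14+o(1))\big[(\tau^3-\tau)\,n\log^2(n\tau^3)\big]^{1/3}$ |
| $n=o(\log\tau)$ | $(\frac14+o(1))\,\tau\log\tau$ |
| All regimes | $\asymp\tau(n+\log\tau)$ |

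*Table 1. The worst-case horizon for stability.*

*Proof.* By (3.1), $J_n(S(\Lambda))=\Lambda$. Theorem 3.2 thus gives, for either definition of $s_*$,
$$S(L-13\log L)\le s_*\le S(L+1)+1.$$
The function $S(\Lambda)-n\tau$ is increasing and concave, and it vanishes at zero. The Lipschitz bound on $J_n$ gives $S(L)-n\tau\gtrsim\tau L$. These facts prove the first claim. Taking $x=1/2$ gives $S(L)\lesssim\tau(n+L)$, and hence the last row of the table.

For the first row, write
$$S(L)-n\tau=\inf_{0<x<1}\frac{n[\operatorname{artanh}x-\tau\operatorname{artanh}(x/\tau)]+L/4}{\operatorname{artanh}(x/\tau)}.$$
The quotient is $\gtrsim n\tau x^2$, so the minimizer tends to zero when $L=o(n)$. For such $x$, the quotient equals
$$(1+o(1))\,\tau\Big[\frac{(1-\tau^{-2})nx^2}3+\frac L{4x}\Big].$$
Minimizing gives $(1+o(1))[(\tau^3-\tau)n]^{1/3}(3L/8)^{2/3}$, as claimed.

In the second row, $\tau\to\infty$ and $\operatorname{artanh}(x/\tau)\sim x/\tau$ uniformly. Taking $x$ fixed and arbitrarily close to one shows that $S(L)\sim\tau L/4$. ∎

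## 4. Construction of Unstable Models

By (2.2), we need a dominant singular vector whose last entry outweighs both its first entry and its increments. Section 4.1 provides the estimate for the last entry, and Section 4.2 gives the construction. Section 4.3 extends it to all shorter horizons.

### 4.1. A lower bound for Laguerre sequences

**Lemma 4.1.** *For integers $j,k$ with $1\le j<k/\tau$, we have $\phi_{j,k}>\phi_{j-1,k}>0$ and*
$$\phi_{j,k}^2-\phi_{j-1,k}^2\ge\frac{a^2}{30\,\tau j}\,e^{-J_j(k)}.$$

*Proof.* Fix $k$, and let $t(y)$ be given by (3.2).

**1. Bounding consecutive ratios.** We have $\phi_{0,k}=\sqrt{1-a^2}\,a^k>0$. Put $\varrho_i=\phi_{i,k}/\phi_{i-1,k}$, $\xi_i=1/\varrho_i$, and $\xi_0=0$. We show by induction that $\varrho_i\ge t(i)>1$ for $1\le i\le j$.

Since $t$ decreases, the induction hypothesis gives $0\le\xi_{i-1}\le1/t(i)$. By (2.5) and (3.2),
$$i\,g(t(i))=(i-1)(1+a\xi_{i-1})+ai(\varrho_i+a)\le i\,(1+a^2+a\varrho_i+a\xi_{i-1}).$$
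Thus
$$\varrho_i+\xi_{i-1}\ge t(i)+1/t(i), \tag{4.1}$$
which completes the induction.

**2. Telescoping.** The function $t+1/t$ is convex in $\log t$. Together with (4.1), this gives
$$\xi_i-\xi_{i-1}\le\Big(\varrho_i+\frac1{\varrho_i}\Big)-\Big(t(i)+\frac1{t(i)}\Big)\le\Big(\varrho_i-\frac1{\varrho_i}\Big)\log\frac{\varrho_i}{t(i)}.$$
By convexity of $-\frac12\log(1-\xi^2)$,
$$\log\frac{\varrho_i}{t(i)}\ge\frac{\xi_i(\xi_i-\xi_{i-1})}{1-\xi_i^2}\ge\frac12\log\frac{1-\xi_{i-1}^2}{1-\xi_i^2}.$$
Summing over $i$, we obtain
$$\phi_{j,k}^2-\phi_{j-1,k}^2=\phi_{j,k}^2(1-\xi_j^2)\ge(1-a^2)a^{2k}\prod_{i=1}^jt(i)^2. \tag{4.2}$$

**3. Evaluating the product.** By (3.2),
$$y\,t(y)=\frac{(1-a^2)k}{a+(1+a^2)/t(y)+a/t(y)^2}.$$
This function decreases in $y$, and it varies by a factor of at most $(1+a)^2/a$. Compare the sum of its logarithms with the integral, and use $j!\le e\sqrt j\,(j/e)^j$. The result is
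$$\prod_{i=1}^jt(i)\ge\frac{a}{e(1+a)^2\sqrt j}\exp\int_0^j\log t(y)\,dy .$$
Insert this in (4.2), and use (3.3), $1-a^2=(1+a)^2/\tau$, and $4e^2<30$. ∎

### 4.2. The main example

**Proposition 4.2.** *Let $n\ge2$ and $a\ge a_0$, and let $L$ be sufficiently large in terms of $a_0$. Suppose that*
$$s\ge\max\{n\tau+1,\ \tau\sqrt L\},\qquad J_n(s)\le L-13\log L .$$
*Then some SISO system in $\mathcal S(n,a)$ has $\sigma_1>\sigma_2$ and $A_1>1$. The last row of its matrix $\mathcal H_s$ has norm $\mathcal O(\sigma_1\tau^{-1/2}e^{-J_n(s)/2})$.*

The system approximates a slow second-order system plus a small delayed pulse. We tune one parameter so that the extreme eigenvalues of the symmetric matrix $\mathcal H_s$ have equal modulus. This makes the first entry of one eigenvector very small, while the pulse keeps its last entry large.

*Proof.* Set
$$k=s-1,\qquad d=\max\{1,\lfloor n^{1/3}/L\rfloor\},\qquad T=(2d-1)\tau,\qquad\varepsilon=L^{-3}.$$
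If $d\ge2$, then $n\ge8L^3$ and $n/d\ge4L^3$. Whether or not $d=1$, it follows that
$$d\ge\frac{n^{1/3}}{2L},\qquad\frac{e^L}{2L}\le T\le2e^L,\qquad T<k,\qquad\frac sT\ge\sqrt L. \tag{4.3}$$

**1. Defining the system.** Let $\psi_0,\psi_1$ be the first two Laguerre sequences with parameter $\alpha=1-1/d$, and put $\chi_i=\Phi\psi_i$. Then $\chi_i(z)=\phi_0(z)\psi_i(b(z))$. Substitution shows that $\chi_0,\chi_1$ are the first two Laguerre sequences with parameter
$$a'=\frac{a+\alpha}{1+a\alpha}=\frac{T-1}{T+1}.$$
For $|\gamma|\le1$, define
$$M_\gamma=\psi_0\psi_1^\top+\psi_1\psi_0^\top+\gamma\psi_0\psi_0^\top,\qquad\mathcal G_\gamma=\Phi M_\gamma\Phi^\top .$$
By (2.4), $NM_\gamma$ is symmetric, so $M_\gamma=\mathsf H(\mu)$ for some sequence $\mu$. Let $\mu'$ retain only the entries of $\mu$ with index at least $n$, and put $\mathcal E_\gamma=\Phi\,\mathsf H(\mu')\Phi^\top$.

If $d=1$, then $\psi_i=e_i$ and $\mu'=0$. If $d\ge2$, then $|\mu_j|\lesssim(j+1)e^{-j/d}$, so $\|\mu'\|_1\lesssim n^2e^{-n/d}\le e^{6L-4L^3}$. In both cases, $\|\mathcal E_\gamma\|\le1/T$.

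With $\mathcal F$ from (2.6), set
$$\mathcal H^\gamma=\mathcal G_\gamma-\mathcal E_\gamma+\varepsilon\mathcal F .$$
By Section 2.3, this is the infinite Hankel matrix of a SISO system in $\mathcal S(n,a)$. Let $\Pi$ project onto the first $s$ coordinates. We identify $\mathcal H_s$ with $\Pi\mathcal H^\gamma\Pi$.

**2. Basic estimates.** Apply Lemma 3.1 with order $2$ and parameter $a'$, taking $x=1/2$ in (3.1). For $f\in\operatorname{span}\{\chi_0,\chi_1\}$, it gives
$$\|(I-\Pi)f\|\le9e^{-s/T}\|f\|=o(\varepsilon)\|f\|.$$
We also have $|\chi_{i,0}|\lesssim T^{-1/2}$ and, by (2.4), $\|(N-I)\chi_i\|\lesssim1/T$. Each row of a Hankel matrix is a tail of its first row. Combining these facts with (2.7) and $T^{-1/2}=o(\varepsilon)$, we obtain for $|\gamma|\le7\varepsilon$
$$\|\Pi\mathcal H^\gamma\Pi-\mathcal G_\gamma\|\le3\varepsilon,\qquad\|(N-I)\mathcal H^\gamma\|\lesssim1/T, \tag{4.4}$$
$$\|e_0^\top\mathcal G_0\|\lesssim T^{-1/2},\qquad\|e_0^\top(\mathcal H^\gamma-\mathcal G_0)\|+\|e_s^\top\mathcal H^\gamma\|\lesssim\varepsilon T^{-1/2}. \tag{4.5}$$

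**3. Choosing $\gamma$.** The largest and smallest eigenvalues of $\mathcal G_\gamma$ have sum $\gamma$. By (4.4), the corresponding sum for $\Pi\mathcal H^\gamma\Pi$ differs from $\gamma$ by at most $6\varepsilon$. This sum is continuous and changes sign on $[-7\varepsilon,7\varepsilon]$. Let $\gamma$ be its largest zero there, and write $\mathcal H=\mathcal H^\gamma$.

The nonzero eigenvalues of $\mathcal G_0$ are $\pm1$, with eigenvectors $p^\pm=(\chi_0\pm\chi_1)/\sqrt2$. Moreover, $\|\Pi\mathcal H\Pi-\mathcal G_0\|\le10\varepsilon$. A symmetric perturbation of norm $\mathcal O(\varepsilon)$ moves a simple eigenvalue with unit gap, and its eigenvector, by $\mathcal O(\varepsilon)$ [2]. So $\Pi\mathcal H\Pi$ has simple extreme eigenvalues $\pm\sigma$, with $\sigma=1+\mathcal O(\varepsilon)$.

Denote the unit eigenvectors by $\Pi u$ and $\Pi v$, where $u$ and $v$ are their extensions to infinite sequences:
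$$u=\sigma^{-1}\mathcal H\Pi u,\qquad v=-\sigma^{-1}\mathcal H\Pi v,\qquad\|\Pi u-p^+\|+\|\Pi v-p^-\|\lesssim\varepsilon. \tag{4.6}$$
By (4.4),
$$\|(N-I)u\|+\|(N-I)v\|\lesssim1/T. \tag{4.7}$$

**4. The first entry is small.** The matrix $N\mathcal H$ is symmetric, so $(\Pi v)^\top N\mathcal H\,\Pi u=(\Pi u)^\top N\mathcal H\,\Pi v$. By (4.6), this says
$$\sum_{j<s}(v_ju_{j+1}+u_jv_{j+1})=0.$$
Also $\sum_{j<s}u_jv_j=0$. Expanding the product of increments therefore gives the exact identity
$$u_0v_0=u_sv_s-\sum_{j<s}(u_{j+1}-u_j)(v_{j+1}-v_j). \tag{4.8}$$

We have $p^-_0=(1+a')\sqrt{(1-a'^2)/2}\asymp T^{-1/2}$. Hence (4.5) and (4.6) give
$$v_0=p_0^-+\mathcal O(\varepsilon T^{-1/2})\gtrsim T^{-1/2},\qquad|v_s|\lesssim\varepsilon T^{-1/2}.$$
It follows from (4.7) and (4.8) that
$$|u_0|\lesssim\varepsilon|u_s|+T^{-3/2}\lesssim\varepsilon|u_k|+1/T. \tag{4.9}$$

**5. The contribution of the pulse.** We claim that
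$$e_k^\top\mathcal Fp^+\gtrsim L^{-5/2}\,T^{-1/2}e^{-J_n(k)/2}. \tag{4.10}$$
The sequence $\omega=\Phi^\top p^+=(\psi_0+\psi_1)/\sqrt2$ has generating function
$$\omega(z)=\sqrt{\frac{1-\alpha^2}2}\;\frac{(1-\alpha)(1+z)}{(1-\alpha z)^2}.$$
Thus $\omega$ is nonnegative, and $\omega_i\gtrsim(i+1)d^{-3/2}$ for $0\le i\le2d-2$. With $c$ as in (2.6),
$$(\mathsf H(c)\omega)_j=\frac1d\sum_{i=n-d-j}^{n-1-j}\omega_i\gtrsim d^{-1/2}\qquad\text{for } n-2d+1\le j\le n-d .$$
The vector $(I+aN)\mathsf H(c)\omega$ is nonnegative and vanishes from index $n$ on. Since $k\ge n\tau$, Lemma 4.1 shows that $\phi_{j,k}$ is positive and increasing for $0\le j<n$. Hence
$$e_k^\top\mathcal Fp^+\gtrsim d^{1/2}\phi_{n-2d+1,k}.$$
Let $\nu=n-3d+2$, so that $n/2\le\nu<n$. Sum the bound of Lemma 4.1 over the $d$ indices $\nu\le j\le n-2d+1$. With (4.3), this gives
$$(e_k^\top\mathcal Fp^+)^2\gtrsim\frac{d^2}{\tau n}e^{-J_\nu(k)}\gtrsim L^{-3}T^{-1}e^{-J_\nu(k)}. \tag{4.11}$$

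It remains to replace $\nu$ by $n$. Take $x=\frac12n^{-1/3}$ in (3.1), and use $\operatorname{artanh}x\le x+x^3$. Then
$$L\ge J_n(k)\ge4x(k/\tau-n)-\tfrac12,$$
so $k/\tau-n\le Ln^{1/3}$. By (3.2), the number $t=t(\nu)$ satisfies
$$\frac a{(1+a)^2}\,\frac{(t-1)^2}t=\frac{k/\tau-\nu}{\nu}\lesssim Ln^{-2/3}.$$
Consequently $t\lesssim L$ and $\log t\le(t-1)/\sqrt t\lesssim L^{1/2}n^{-1/3}$. By (3.3),
$$J_\nu(k)-J_n(k)\le2(3d-2)\log t .$$
The right side is at most $2\log L+\mathcal O(1)$ if $d=1$, and it is $\mathcal O(L^{-1/2})$ if $d\ge2$. Now (4.11) implies (4.10).

**6. The last entry is large.** Lemma 3.1 and (2.7) give $\|e_k^\top\mathcal F\|\lesssim T^{-1/2}e^{-J_n(k)/2}$. Since $\|\Pi u-p^+\|\lesssim L^{-3}$, the bound (4.10) also holds with $\Pi u$ in place of $p^+$. Next,
$$e_k^\top\mathcal G_\gamma\Pi u=\chi_{0,k}\,(\chi_1+\gamma\chi_0)^\top\Pi u+\chi_{1,k}\,\chi_0^\top\Pi u\ge0 .$$
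Indeed, both inner products are $2^{-1/2}+\mathcal O(\varepsilon)$, and $\chi_{0,k},\chi_{1,k}>0$ by Lemma 4.1 because $k>T$.

Using $\sigma u_k=e_k^\top\mathcal H\Pi u$, $\|\mathcal E_\gamma\|\le1/T$, and (4.3), we conclude that
$$T\sigma u_k+1\gtrsim L^{-11/2}\,T^{1/2}e^{-J_n(k)/2}\gtrsim L^{-6}e^{(L-J_n(k))/2}\ge L^{1/2}. \tag{4.12}$$

**7. Finishing the proof.** By (4.7), (4.9) and (4.12),
$$u_k^2-u_0^2-\sum_{j<k}(u_{j+1}-u_j)^2\ge\tfrac12u_k^2-\mathcal O(T^{-2})>0 .$$
So $A(\Pi u)>1$ by (2.2).

Now increase $\gamma$ slightly. Since $\gamma$ was the largest zero in step 3, the positive extreme eigenvalue becomes strictly dominant, and $\sigma_1>\sigma_2$. This eigenvalue is simple, so its eigenvector varies continuously and $A_1>1$.

Finally, $\|e_k^\top\mathcal H^\gamma\|\lesssim T^{-1/2}e^{-J_n(k)/2}$ by Lemma 3.1 and (4.5). The claim about the last row follows because $T\ge\tau$, $\sigma_1\asymp1$, and $J_n(s)-J_n(k)\lesssim1$. ∎

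### 4.3. Shorter horizons

*Proof of Theorem 3.2(ii).* Let $s_0$ be sufficiently large in terms of $a_0$, and then let $L_0$ be sufficiently large.

**1. The case $s\ge s_0$.** Put
$$\tilde\tau=\min\{\tau,\ s/\sqrt{\log s}\},\qquad\tilde n=\min\{n,\ \lfloor(s-1)/\tilde\tau\rfloor\}.$$
Let $\tilde a$, $\tilde L$ and $\tilde J$ be the corresponding values of $a$, $L$ and $J_n(s)$. Then $a_0\le\tilde a\le a$ and $2\le\tilde n\le n$. Also $s\ge\tilde n\tilde\tau+1$, so $\tilde L\le\log s$ and $s\ge\tilde\tau\sqrt{\tilde L}$.

If neither parameter has changed, Proposition 4.2 applies directly. Otherwise we use the Lipschitz bound on $J$:

- If $\tilde\tau<\tau$, then $\tilde L\ge\frac12\log s$ and $\tilde J\lesssim s/\tilde\tau=\sqrt{\log s}$.
- If $\tilde n<n$, then $s<(\tilde n+2)\tilde\tau$, so $\tilde L\ge\frac13\log(s/2)$ and $\tilde J\lesssim1$.

In both cases, $\tilde L$ is large and $\tilde J\le\tilde L-13\log\tilde L$. The proposition gives an example in $\mathcal S(\tilde n,\tilde a)\subset\mathcal S(n,a)$.

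**2. The case $2\le s<s_0$.** The matrix $(i+j+1)_{0\le i,j<s}$ is positive, and its entries increase down each column. Its Perron vector is therefore positive and strictly increasing. Thus $\sigma_1>\sigma_2$ and $A_1>1$, and both inequalities persist under small perturbations.

If $n\ge2s_0$, this matrix is realized by the nilpotent system with $h_k=k$ for $k<2s$ and $h_k=0$ afterwards. If $n<2s_0$, then $L\ge L_0$ forces $a$ to be close to one. In that case we use the second-order system with $h_k=ka^{k-1}$. ∎

## 5. Further Examples

We now examine two conditions that might be expected to prevent instability: a gap in the singular values, and decay of the Markov parameters.

### 5.1. Separated singular values

The two leading singular values in Proposition 4.2 nearly coincide. The leading term $n\tau$ does not depend on this feature.

**Proposition 5.1.** *Fix $\delta>0$, and let $a\in(0,1)$ depend arbitrarily on $n$. Take $s=\lfloor n\tau/(1+\delta)\rfloor$ and the system (2.6) with $d=\lfloor\delta n/(1+\delta)\rfloor$. As $n\to\infty$, the ratio $\sigma_2/\sigma_1$ tends to a limit below one, and $s(A_1-1)$ tends to a positive limit. The limits depend only on $\delta$. For $\delta\ge1$, they are $1/3$ and $1$.*

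*Proof.* **1. The limiting response.** The first row of $\mathcal F$ has generating function
$$f(z)=\frac{1-a^2}{1-az}\cdot\frac1d\sum_{j=n-d}^{n-1}b(z)^j .$$
For $t\ge0$, let $F_n(t)=s f_{\lfloor st\rfloor}/(1+a)$, and let $F=\delta^{-1}\mathbf 1_{[1,1+\delta]}$. By (2.7), $\|F_n\|_{L^2}^2=s/(\tau d)\to\|F\|_{L^2}^2$.

Fix $y>0$ and put $z=e^{-y/s}$. Since $\tau/s\to0$, we have $(1-a)/(1-az)\to1$ and $\log b(z)\sim-y\tau/s$. A Riemann sum then shows that the Laplace transform of $F_n$ at $y$ tends to that of $F$. The exponentials span a dense subspace of $L^2(0,\infty)$, so $F_n\to F$ weakly. Since the norms converge, the convergence is strong.

On step functions, $\mathcal H_s/(1+a)$ acts as the integral operator on $(0,1)$ with kernel $F_n(t'+\lfloor st\rfloor/s)$. As a function of $t'$, this kernel converges in $L^2$ to $F(t+t')$, uniformly in $t$. Let $K$ be the limiting operator.

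**2. The limiting eigenfunction.** Let $\varphi$ be a real unit eigenfunction of $K$ whose eigenvalue has modulus $\|K\|$. It is continuous, and $\varphi(0)=0$. Since the kernel is nonnegative, $K|\varphi|=\|K\|\,|\varphi|$.

The kernel of $K^2$ is positive for $t,t'\in(0,1]$ with $|t-t'|<\delta$. The zero set of $\varphi$ is therefore open and closed in $(0,1]$, so it is empty. It follows that the eigenvalue is positive, simple and strictly dominant, and we may take $\varphi(1)>0$. This proves the claim about $\sigma_2/\sigma_1$.

**3. The identified pole.** Let $u=\pm U_1$, with the sign matching $\varphi$. The eigenvalue equation and the uniform convergence in step 1 give $\sqrt s\,u_0\to0$ and $\sqrt s\,u_{s-1}\to\varphi(1)$. By (2.7), $s\|u_l-u_f\|$ is bounded. Hence (2.2) yields $s(A_1-1)\to\varphi(1)^2/2$.

For $\delta\ge1$, we have $K\varphi(t)=\delta^{-1}\int_{1-t}^1\varphi$. The eigenfunctions are $\sqrt2\sin((2j-1)\pi t/2)$, with eigenvalues of modulus $2/((2j-1)\pi\delta)$. This gives the stated values. ∎

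### 5.2. Decay of the Markov parameters

Assumption A3 of [8] asks that the Markov parameters have decayed by time $s$. The next result determines the required amount of decay, up to logarithmic factors, without reference to $n$ or $a$.

**Proposition 5.2.** *Let $s\ge2$ and $\Delta_s=\|[\,h_s\ \cdots\ h_{2s-1}\,]\|$.*

*(i) If $\sigma_r>0$ and $\Delta_s\le\sigma_r/s$, then the exact ERA matrix $A_r$ is stable.*

*(ii) For every sufficiently large $s$, there is a stable second-order SISO system with $\Delta_s\le\sigma_1(\log s)^8/s$ and $A_1>1$.*

*Proof.* (i) Any $u=U_r\xi$ equals $\mathcal H_sV_r\Sigma_r^{-1}\xi$, where $U_r\Sigma_rV_r^\top$ is the truncated SVD. Hence $\|u_{s-1}\|\le\|u\|/s$. With $E$ as in the proof of Theorem 3.2(i),
$$\|u\|^2\le\tfrac12s(s+1)E\le\tfrac34s^2E.$$
So (3.5) holds, and step 3 of that proof applies.

(ii) Take $n=2$. By continuity, there is an $a\in[1/2,1)$ with $J_2(s)=L-13\log L$. Taking $x=1/2$ in (3.1) gives $s\lesssim\tau L$, so $L\to\infty$ with $s$. The Lipschitz bound gives $s\gtrsim\tau L$, and hence $L\sim\log s$. Proposition 4.2 now provides a system with $A_1>1$ and
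$$\frac{\Delta_s}{\sigma_1}\lesssim\frac{L^{13/2}}{\tau}\lesssim\frac{(\log s)^{15/2}}{s}.\qquad∎$$

## 6. Conclusions and Future work

We have determined the asymptotic worst-case horizon for stability of ERA on exact data, for $n\ge2$ and pole radius bounded away from zero. The exact SVD and arbitrary admissible subspaces have the same horizon, to the precision of Corollary 3.3. Beyond it, the angle condition of [8] is unnecessary for stability. At every horizon below the transition window, even exact singular vectors can give an unstable model. Guaranteeing stability over $\mathcal S(n,a)$ by the choice of $s$ therefore takes a number of Markov parameters of order $\tau(n+\log\tau)$, even for a first-order model.

Several questions remain. First, the two conditions in Theorem 3.2 differ by $\mathcal O(\log L)$, and closing this gap would give a further term in the horizon. Second, our examples have $r=1$, and the horizon may be shorter when $r$ is close to $n$. Finally, with noisy data the computed subspace need not be admissible for the true system, so the best horizon should also depend on the noise level.
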